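# Nonstationary Accumulation Points of Sharpness-Aware Minimization with Vanishing Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonconvex convergence theory of Khanh et al. (2024) for Sharpness-Aware Minimization (SAM) and its normalized variants requires the stepsizes and radii to satisfy $\sum t_k\rho_k<\infty$. We study how far this condition can be weakened when the radii decrease monotonically to zero. For every such schedule with bounded stepsizes and $\sum t_k\rho_k^2=\infty$, we construct a coercive function on $\mathbb R^3$ with Lipschitz gradient, and an initial point, for which deterministic SAM stays bounded and has a nonstationary accumulation point. If $\sum t_k\rho_k^4=\infty$, the same happens on $\mathbb R^4$ for a function that also has a Lipschitz Hessian. For nonsummable stepsizes at most $1/L$, where $L$ is the Lipschitz constant of the gradient, both exponents and both dimensions are optimal. When the perturbation directions are arbitrary, the exponent $4$ remains exact at every higher finite order of smoothness, in sufficiently high dimension. The corresponding exponent for inexact gradient descent remains $2$.

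## 1 Introduction

Consider minimizing a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. Sharpness-Aware Minimization (Foret et al., 2021), with stepsizes $t_k$ and radii $\rho_k$, is the iteration

$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|}\Big).\tag{1}$$

Khanh et al. (2024) place it, together with the variants RSAM, VaSSO and F-SAM, in the *normalized framework*

$$x^{k+1}=x^k-t_k\nabla f\Big(x^k+\rho_k\frac{d^k}{\|d^k\|}\Big),\qquad d^k\ne0\text{ arbitrary}.\tag{2}$$

They treat (2) as a case of *inexact gradient descent* (IGD),

$$x^{k+1}=x^k-t_k\big(\nabla f(x^k)+e^k\big),\qquad \|e^k\|\le\varepsilon_k,\tag{3}$$

with $\varepsilon_k=L\rho_k$.

### 1.1 The gap between constant and rapidly vanishing radii

Corollary 3.5 of Khanh et al. (2024) gives $\nabla f(x^k)\to0$ for (2) when $\{f(x^k)\}$ is bounded below, $t_k\downarrow0$, $\sum t_k=\infty$, $\limsup\rho_k<2/L$ and $\sum t_k\rho_k<\infty$. With a constant radius, SAM can converge to a nonstationary point (Si and Yun, 2023, Theorem 3.5). The limiting gradient in that example has the order of the radius, so the example gives no obstruction when $\rho_k\to0$.

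One might therefore expect $\rho_k\to0$ to suffice. Indeed, once the radius is small, every visit to a region of large gradient lowers $f$ by a fixed amount. To return there forever, a bounded sequence must regain that amount infinitely often while its gradients are nearly zero. We show that SAM can do this.

### 1.2 Our Contributions

Table 1 gives necessary and sufficient conditions for every bounded sequence, on every function of a class, to have only stationary accumulation points. The smoothness order $r$ is defined in Section 2.

| Method | Class of functions | Dimension | Exact condition |
|---|---|---|---|
| (1) and (2) | Lipschitz gradient, $r=2$ | $n\ge3$ | $\sum t_k\rho_k^2<\infty$ |
| (1) and (2) | Hölder Hessian, $2<r<3$ | $n\ge3$ | $\sum t_k\rho_k^{2r-2}<\infty$ |
| (1) and (2) | Lipschitz Hessian, $r=3$ | $n\ge4$ | $\sum t_k\rho_k^4<\infty$ |
| (2) | any finite $r>3$ | $n\ge3\lfloor r\rfloor+4$ | $\sum t_k\rho_k^4<\infty$ |
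| (3) | any finite $r\ge2$ | $n>r$ | $\sum t_k\varepsilon_k^2<\infty$ |
| all three | any finite $r\ge2$ | $n\le r$ | none |

*Table 1. Thresholds when $t_k\le1/L$, $\sum t_k=\infty$, and the radii or tolerances decrease monotonically to zero.*

**Counterexamples for SAM.** The main result is necessity in the first three rows (Theorem 3.1). It holds for SAM itself and for each prescribed schedule.

**Counterexamples for normalized variants.** Theorem 4.1 shows that in high dimension the exponent of the framework stops growing at $r=3$.

**Matching convergence results.** Theorem 3.2 proves sufficiency. The square-summable cases and the last row follow from standard arguments, which we include for completeness.

### 1.3 Importance of Our Work

Take $t_k\propto k^{-a}$ and $\rho_k\propto k^{-c}$ with $0<a\le1$ and $c>0$. The condition of Khanh et al. reads $a+c>1$. Under the assumptions of Table 1 and for $n\ge4$, the exact condition is $a+2c>1$ for Lipschitz gradients and $a+4c>1$ for Lipschitz Hessians. The fifth row shows that the latter cannot be obtained from the error bound $\varepsilon_k=L\rho_k$ alone.

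### 1.4 Related Works

**Convergence of SAM.** Si and Yun (2023) and Adly and Le (2026) exhibit stationarity floors for constant radius parameters, and the latter remove them by clipping. The one-step estimate in Adly and Le (2026, Lemma 1) readily gives the sufficiency of $\sum t_k\rho_k^2<\infty$. We know of no earlier bounded SAM sequence with vanishing radii and a nonstationary accumulation point under the assumptions of Table 1.

**Failure of Sard's theorem.** Whitney (1935) constructed a function that is nonconstant on an arc of critical points. Hurley (1995) showed that gradient flows can have noncritical chain recurrent points. The Sard property excludes such points (Benaïm, 1999; Tadić and Doucet, 2017).

The construction closest to ours is that of Ríos-Zertuche (2020) for the subgradient method on a nonsmooth function. We borrow from it the loop made of a fractal critical arc and a descending curve, and the use of small corrections at isolated iterates. Our setting requires a further device, because the schedule is prescribed, the gradient is Lipschitz, and the function itself determines the perturbation. That device is Lemma A.3.

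**Oscillation and shadowing.** Oscillation across a ravine produces a drift of order $\rho^2$ along it (Bartlett et al., 2023; Wen et al., 2023). Theorem 4.1 uses this effect as a control. Proposition B.2 uses the forward and backward solution of linear recursions from shadowing theory; see Orvieto and Lucchi (2019) for its use in optimization.

## 2 Preliminaries

Superscripts index iterates, subscripts index coordinates, and $e_1$ is the first basis vector. Write $r\ge2$ as $r=q+\alpha$ with $q$ an integer and $0<\alpha\le1$. Set

$$\|\varphi\|_r=\sum_{j=0}^q\sup\|D^j\varphi\|+\sup_{x\neq y}\frac{\|D^q\varphi(x)-D^q\varphi(y)\|}{\|x-y\|^\alpha}.$$

The class $\mathcal F^r_L(\mathbb R^n)$ consists of the $C^q$ functions with $L$-Lipschitz gradient, bounded derivatives of orders $2,\dots,q$, and $\alpha$-Hölder derivative of order $q$.

**Assumption 2.1.** The stepsizes are positive and bounded, with $\sum t_k=\infty$. The radii are positive and nonincreasing, with $\rho_k\to0$.

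**Definition 2.2.** A sequence $\{x^k\}$ is *unsettled* for $f$ if it is bounded, it has a nonstationary accumulation point, and $\{f(x^k)\}$ has no limit.

If $x^+=x-tg$ with $g=\nabla f(x)+e$ and $t\le1/L$, the descent lemma gives

$$f(x^+)\le f(x)-\tfrac t2\big(\|\nabla f(x)\|^2-\|e\|^2\big),\tag{4}$$

$$f(x^+)\le f(x)-\tfrac t4\|g\|^2+t\|e\|^2.\tag{5}$$

We use two classical theorems.

**Whitney extension** (Stein, 1970, Chapter VI, Theorem 4). Let $E$ be compact, $\beta\ge2$, and $|h(a)-h(a')|\le C\|a-a'\|^\beta$ on $E$. Then $h$ has an extension $W_0$ with $\|W_0\|_\beta<\infty$ whose derivatives of orders $1\le j<\beta$ vanish on $E$.

**Sard's theorem** (Bates, 1993). The critical values of a $C^{n-1,1}$ function on $\mathbb R^n$, $n\ge2$, form a null set. For $n=1$, class $C^1$ suffices.

## 3 SAM

### 3.1 Nonconvergence

**Theorem 3.1.** *Let $r\ge2$, $n>r$ and $L>0$. Let the schedule satisfy Assumption 2.1 and*

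$$\sum_{k=1}^\infty t_k\rho_k^{2r-2}=\infty.$$

*Then there are a coercive $f\in\mathcal F_L^r(\mathbb R^n)$ and a point $x^1$ such that the SAM sequence (1) has $\nabla f(x^k)\ne0$ for all $k$ and is unsettled.*

The proof occupies Appendices A.1–A.3. Its scaling is as follows. A bump of width $\rho$ and bounded norm can have slope of order $\rho^{r-1}$. We use one family of bumps to aim the gradient at the iterates sideways. The perturbed points then fall on a second family, which pushes the iterates forward at speed $\rho^{r-1}$. This carries SAM up a path of average slope $\rho^{r-1}$ beside a Whitney arc, so $f$ rises by about $t_k\rho_k^{2r-2}$ per step on average. SAM then descends a fixed slope and climbs again along a finer path.

### 3.2 Sharpness

Put $p(r)=\min\{2r-2,4\}$.

**Theorem 3.2.** *Let $r\ge2$ and $f\in\mathcal F_L^r(\mathbb R^n)$, and let Assumption 2.1 hold with $t_k\le1/L$. Let $\{x^k\}$ satisfy (2) with $\inf_k f(x^k)>-\infty$. Suppose that either*

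**(i)** *$\sum t_k\rho_k^{p(r)}<\infty$, or*

**(ii)** *$n\le r$ and $\{x^k\}$ is bounded.*

*Then $\{f(x^k)\}$ converges and $\nabla f(x^k)\to0$.*

See Appendix C for the proof. The two theorems combine to give a characterization.

**Corollary 3.3.** *Fix $2\le r\le3$, $n\ge1$, $L>0$ and a schedule satisfying Assumption 2.1 with $t_k\le1/L$. The following are equivalent.*

**(i)** *For every $f\in\mathcal F_L^r(\mathbb R^n)$, every bounded SAM sequence has only stationary accumulation points.*

**(ii)** *For every such $f$, along every bounded sequence (2), the values converge and the gradients tend to zero.*

**(iii)** *Either $n\le r$ or $\sum t_k\rho_k^{2r-2}<\infty$.*

## 4 Normalized variants and inexact gradient descent

In high dimension, additional smoothness does not improve the exponent $4$ for the framework.

**Theorem 4.1.** *Let $r\ge3$, $n\ge3\lfloor r\rfloor+4$ and $L>0$. If Assumption 2.1 holds and $\sum t_k\rho_k^4=\infty$, then some coercive $f\in\mathcal F_L^r(\mathbb R^n)$ has an unsettled sequence satisfying (2).*

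For general gradient errors, the exponent stays at $2$.

**Proposition 4.2.** *Let $r\ge2$, $n>r$ and $L>0$. If Assumption 2.1 holds with $\varepsilon_k$ in place of $\rho_k$, and $\sum t_k\varepsilon_k^2=\infty$, then some coercive $f\in\mathcal F_L^r(\mathbb R^n)$ has an unsettled sequence satisfying (3).*

Both statements are proved in Appendix A.4.

## 5 Discussion

### 5.1 Conclusion

Vanishing radii do not by themselves make the accumulation points of SAM stationary. Under the assumptions of Table 1, we have found the exact condition on the schedule and the dimension for $2\le r\le3$. For the normalized framework in high dimension, we have found it for every finite $r\ge2$.

### 5.2 Limitations

The results are deterministic and assume monotone radii. The function in Theorem 3.1 depends on the schedule, and we exhibit only one initial point, so we make no claim about random initialization. For $n>r>3$, the threshold for SAM itself remains open: $\sum t_k\rho_k^4<\infty$ is sufficient and $\sum t_k\rho_k^{2r-2}<\infty$ is necessary. The same gap remains for (2) when $3<r<n<3\lfloor r\rfloor+4$.

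## A Counterexamples

Fix $r\ge2$ and $n>r$, so that $n\ge3$. Constants denoted $C,C_0,C_1$ depend only on $n$ and $r$.

### A.1 The background function

**The generator.** Choose an integer $l\ge3$ so large that $b=40nl$ and $N=\lceil b^r\rceil$ satisfy $N+1\le l^n$. This is possible because $n>r$. Put

$$\beta=\log_bN\ge r,\qquad \nu_m=(b/N)^m=b^{-m(\beta-1)}.$$

Let $B$ be the closed ball of radius $1/10$ about the origin. The grid $b^{-1}\{-l,\dots,l\}^n$ has a back-and-forth Hamiltonian path from the corner $-(l/b)(1,\dots,1)$ to the opposite corner. This path goes straight through at least $l^n$ vertices, of which we mark $N+1$. Extend it through the half-spaces $x_1<-l/b$ and $x_1>l/b$ to a self-avoiding path of the lattice $b^{-1}\mathbb Z^n$, inside $B$, from $-e_1/10$ to $e_1/10$. Call this path the *generator*.

**The loop.** Let $\Gamma_0$ be the boundary of the square $[-1,1]\times[0,2]$ in the first two coordinates, oriented counterclockwise. The only *cell* of generation $0$ is $B$.

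Inductively, $\Gamma_m$ is a self-avoiding polygon of $b^{-m}\mathbb Z^n$. Its $N^m$ cells are balls of radius $b^{-m}/10$, centered at vertices where it goes straight. To obtain $\Gamma_{m+1}$, replace its diameter in each cell by a copy of the generator, scaled by $b^{-m}$ and placed by a lattice isometry that matches the direction of travel.

In each copy, take the balls of radius $b^{-m-1}/10$ about the marked vertices. The first is a *station* of generation $m+1$, and the other $N$ are cells of generation $m+1$. The *core* of a station is the concentric ball of half its radius. Stations are pairwise disjoint, and every subsequent polygon meets a station in the same diameter.

Let $\Gamma$ be the intersection of the decreasing sets $\Gamma_m\cup(\text{cells of generation }m)$, and put $\delta(x)=\operatorname{dist}(x,\Gamma)$. The Hausdorff distance between $\Gamma$ and $\Gamma_m$ is at most $b^{-m}/10$. On the upper side of the square, call the point with $x_1=1/10$ the *top*, and the part with $x_1\le0$ the *foot*.

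**The slope.** Fix a function $\psi$ that vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$, and equals $1$ on $[1/10,\infty)$. We require $\psi'>0$ on $(0,1/10)$ and $\psi(\xi)=\xi^r$ for small $\xi>0$.

**Lemma A.1.** *There is a function $W$ with $\|W\|_r<\infty$ such that:*

**(i)** *$W(x)=\psi(x_1)$ whenever $\|x\|\ge1/2$;*

**(ii)** *$\|\nabla W(x)\|\le C\delta(x)^{\beta-1}$ whenever $x_2\le1$;*

**(iii)** *$W$ is constant on each core. Its successive values on the cores of generation $m$ are $jN^{1-m}$, $0\le j<N^{m-1}$.*

*Proof.* On the arc of $\Gamma_m$ that replaces the bottom side, let $h_m$ start at $0$, rise linearly by $N^{-m}$ across each cell, and stay constant elsewhere. For a point $a$ of the corresponding part of $\Gamma$, let $a_m$ be the center of the generation-$m$ cell whose interior contains $a$, or $a$ itself if there is none. Then $h(a)=\lim h_m(a_m)$ exists, and $|h(a)-h_m(a_m)|\le N^{-m}$.

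If $\|a-a'\|\le b^{-m}/2$, then $\|a_m-a'_m\|<b^{-m}$. By self-avoidance, $a_m$ and $a_m'$ lie on equal or consecutive lattice edges, so $|h(a)-h(a')|\le4N^{-m}$. Hence

$$|h(a)-h(a')|\le C\|a-a'\|^\beta.$$

Extend $h$ to each core by its value at the center. The inequality persists, since a point of a core is at least as close to its center as to any point outside the station.

Let $W_0$ be the Whitney extension of $h$. Set $W=\chi W_0+(1-\chi)\psi(x_1)$, where $\chi$ is smooth, equals $1$ for $\|x\|\le1/5$, and vanishes for $\|x\|\ge1/2$. This gives (i) and (iii).

For (ii) we may assume $\delta(x)<1/20$. Near the lateral sides, $\nabla W=0$. Otherwise a nearest point $a\in\Gamma$ lies in the domain of $h$, and Taylor's formula gives

$$|W_0(x)-h(a)|\le C\delta(x)^\beta,\qquad \|\nabla W_0(x)\|\le C\delta(x)^{\beta-1}.$$

If also $\|x\|\ge1/5$, then $\psi(x_1)=h(a)$ near $x$. The product rule proves (ii). ∎

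We call the value of $W$ at a point its *height*.

**Lemma A.2.** *There is $C_0\ge1$ with the following property. Let $m\ge3$ and $\Lambda\ge C_0$. Start on the foot, or on $\Gamma_m$ in a core of generation less than $m$. By advancing along $\Gamma_m$ for a length at most $\Lambda-1$, without passing the top, one reaches either the top or the center of a station of generation $m-1$ that is higher by at least*

$$H=\min\{\Lambda\nu_m/C_0,\ 1/2\}.$$

*From the foot, one reaches such a station.*

*Proof.* An arc with height gain $H'$ meets at most $H'N^j+2$ cells of generation $j$. Its length is therefore at most

$$8+C\sum_{j<m}(H'N^j+2)b^{-j}\le C_1(H'/\nu_m+1).$$

Go to the first station of generation $m-1$ that is higher by at least $H$, or to the top if there is none. From the foot, such a station exists. By Lemma A.1(iii), $H'\le H+N^{2-m}$. The length is thus at most $C_1(\Lambda/C_0+N^2+1)$, which is at most $\Lambda-1$ if $C_0$ is large. ∎

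**Lanes.** Let $\omega=(\frac12,\dots,\frac12)$, and call $\Gamma_m+b^{-m}\omega$ *lane $m$*. A point on an edge of $\mathbb Z^n$ has at least $n-1$ integer coordinates. A point on an edge shifted by $\omega$ has at least $n-1$ half-integer coordinates. As $n\ge3$, two such points are at least $1/2$ apart. Consequently,

$$\tfrac25b^{-m}\le\delta(x)\le\big(\tfrac{\sqrt n}2+\tfrac1{10}\big)b^{-m}\qquad\text{on lane }m.\tag{6}$$

**Normalization.** It suffices to construct the counterexamples without coercivity, for stepsizes

$$t_k\le t_*:=\min\{1,\ 1/(2\operatorname{Lip}\psi')\},$$

and with $\|f\|_r\le C$ independently of the schedule. Coercivity is then obtained by adding a smooth coercive function that vanishes on a ball containing all iterates and perturbed points, and whose derivatives of orders $2,\dots,q+1$ are bounded by $1$. For general bounded stepsizes and prescribed $L$, apply the construction to $\lambda t_k$ with $\lambda>0$ small, and replace $f$ by $\lambda f$.

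### A.2 Transporting SAM along a path

A *relaxed step* for a function $F$ is a step

$$x^{k+1}=x^k-t_k\nabla F(y^k),\qquad y^k=x^k+\rho_ku^k,$$

where $\|u^k\|=1$ and $\nabla F(x^k)\in[0,\infty)u^k$. We call $y^k$ the *query point*. A relaxed step is a SAM step unless $\nabla F(x^k)=0$.

Put $\kappa=(b/N)^{1/(r-1)}\le1/b$. A polygonal path is *$s$-regular* if its edges have length at least $30s$, its interior angles are at least $\pi/4$, and its nonadjacent edges are at least $30s$ apart.

**Lemma A.3** (transport lemma). *Let $0<s\le1$. Let $P$ be an $s$-regular path from $a_-$ to $a_+$ with final unit direction $\tau_+$. Let $u_-,u_+$ be unit vectors orthogonal to its first and last edge, respectively. Assume that:*

- *$\|\nabla W\|\le Cs^{r-1}$ within distance $3s$ of $P$;*
- *$W$ is constant on the ball $\|x-a_-\|\le30s$, and on the half-ball $\|x-a_+\|\le30s$, $\langle x-a_+,\tau_+\rangle\le0$;*
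- *$I$ is a finite interval of indices on which $\kappa s<\rho_k\le s$ and $t_k\le1$, and $\sum_{k\in I}t_k\ge s^{1-r}\operatorname{length}(P)$.*

*Then there is a function $\varphi$, supported within $2s$ of $P$ and with $\|\varphi\|_r\le C$, such that:*

**(i)** *some relaxed steps for $W+\varphi$, indexed by $I$, advance strictly along $P$ from $a_-$ to $a_+$;*

**(ii)** *within distance $8s$ of $a_\pm$, the support of $\varphi$ and the query points lie in $\{\langle x-a_\pm,u_\pm\rangle\ge\kappa s/4\}$.*

*Proof.* **Pieces and normals.** Divide each edge into at least three pieces with lengths in $[10s,20s]$. Nonadjacent pieces are then more than $7s$ apart.

Assign a unit normal to each piece as follows. The end pieces receive $u_\pm$. At a corner, choose a unit vector orthogonal to both edges and give it, with opposite signs, to the two pieces that meet there. Choose each remaining normal to have nonpositive inner product with those already given to its neighbors. All these choices are possible because $n\ge3$. For any two adjacent pieces, both normals are now orthogonal to both pieces, and their inner product is nonpositive.

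For a piece $S=[a,a+\ell\tau]$ with unit direction $\tau$ and normal $u$, define the rectangle

$$R_S=S+[-s,s]\tau+[\kappa s/2,s]u.$$

The function $\langle x-a,u\rangle$ is at least $\kappa s/2$ on $R_S$. It is nonpositive on $S$, on the adjacent pieces, and on their rectangles. Each rectangle is therefore at least $\kappa s/2$ away from $P$ and from every other rectangle.

**Timing.** Split $I$ into consecutive intervals, one for each piece, with stepsize sums $T_S\ge s^{2-r}$. This is possible because $t_k\le1\le s^{2-r}$ and there are at most $\operatorname{length}(P)/(10s)$ pieces. The speed $\sigma_S=\ell/T_S$ is at most $20s^{r-1}$.

**The function.** Near $S$, write $\xi=\langle x-a,\tau\rangle$ and $z=\langle x-a,u\rangle$. Let $g(\xi)$ be a rescaling of a fixed smooth step, equal to $W(a)$ for $\xi\le\ell/3$ and to $W(a+\ell\tau)$ for $\xi\ge2\ell/3$. Let $\gamma(\xi)$ be $\max|g'|$ times a rescaling of a fixed nonnegative bump, equal to $1$ on $[\ell/3,2\ell/3]$ and supported in $[\ell/4,3\ell/4]$. Thus $\gamma\ge|g'|$. Define

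$$G=g(\xi)+\gamma(\xi)z\ \text{ near }S,\qquad G_S=W(a)-\sigma_S\xi\ \text{ near }R_S.$$

Near the last piece, take $G=W$ instead.

Put $\eta=\kappa s/10$. The $3\eta$-neighborhoods of two pieces overlap only within distance $s$ of a common endpoint. There both definitions of $G$ equal the value of $W$ at that endpoint. So $G$ is well defined within $3\eta$ of $P$.

Mollifying indicator functions gives cutoffs $\chi_P$ and $\chi_S$ that equal $1$ within $\eta$ of $P$ and $R_S$, respectively, and vanish beyond distance $2\eta$. Their supports are disjoint. Set

$$\varphi=\chi_P(G-W)+\sum_S\chi_S(G_S-W).$$

To bound the norm, rescale to $\widetilde W(x)=s^{-r}W(sx)$. This preserves the Hölder constant of the $q$th derivative and makes the gradient bounded near the path. By Taylor's formula and the equivalence of norms on polynomials, the intermediate derivatives are bounded there too. The rescaled differences $G-W$ and $G_S-W$, and the rescaled cutoffs, therefore have uniformly bounded local norms. Scaling back does not increase the norm, since $s\le1$. Hence $\|\varphi\|_r\le C$.

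**The steps.** At a point $x^k\in S$, the gradient of $W+\varphi$ is $g'\tau+\gamma u$, or zero on the last piece. If it vanishes, take $u^k=u$. Otherwise its direction satisfies $\langle u^k,u\rangle\ge1/\sqrt2$. In both cases $y^k\in R_S$, and so

$$x^{k+1}=x^k+t_k\sigma_S\tau.$$

The steps allotted to $S$ traverse it exactly, which proves (i).

Within $8s$ of $a_\pm$, only the end piece contributes, and $G=W$ there. On the support of its cutoff $\chi_S$ we have $z\ge\kappa s/2-2\eta>\kappa s/4$. This proves (ii). ∎

### A.3 Proof of Theorem 3.1

We build a sequence of relaxed steps in stages, and then turn it into a SAM sequence.

**Step 1: scales.** Define

$$s_m=\frac{\kappa^m}{100}\le\frac{b^{-m}}{100},\qquad I_m=\{k:\kappa s_m<\rho_k\le s_m\},\qquad \Lambda_m=s_m^{r-1}\sum_{k\in I_m}t_k.$$

The sets $I_m$ are successive finite intervals, possibly empty. Since $s_m^{r-1}=100^{1-r}\nu_m$, the hypothesis gives $\sum\Lambda_m\nu_m=\infty$. The terms with $\Lambda_m<C_0$ have a finite sum. We can therefore choose a set $\mathcal M$ of integers $m\ge4$, all of one parity, such that

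$$\Lambda_m\ge C_0\ \ (m\in\mathcal M),\qquad \sum_{m\in\mathcal M}\Lambda_m\nu_m=\infty.\tag{7}$$

Set $m_0=2$ and $x^1=(-\frac12,2,0,\dots,0)+b^{-2}\omega$. Stage $i\ge1$ will use an index $m_i\in\mathcal M$ with $m_i\ge m_{i-1}+2$. Take $m_1=\min\mathcal M$.

**Step 2: climbing.** Stage $i$ starts at a point $c+b^{-m_{i-1}}\omega$ with $c\in\Gamma$. Either $c$ is on the foot, away from the corner, or it is within $s_{m_i}$ of the center of a station of generation $m_{i-1}-1$.

The path $P_i$ first follows the diagonal segment $D_i$ to $c+b^{-m_i}\omega$. It then follows lane $m_i$ to the destination given by Lemma A.2 with $\Lambda=\Lambda_{m_i}$. If the destination is a station, $P_i$ ends at its shifted center. If it is the top, $P_i$ ends at the point with first coordinate $1/10$ on the upper side of the lane. In both cases $\operatorname{length}(P_i)\le\Lambda_{m_i}$.

We check the hypotheses of Lemma A.3 with $s=s_{m_i}$ and $I=I_{m_i}$.

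- Edges of the lane have length at least $100s$, and nonadjacent ones are at least $100s$ apart. The diagonal meets the lane at an angle $\arccos(\pm1/\sqrt n)>\pi/4$.
- A core of generation $m-1$ has radius at least $6nb^{-m}$, whereas $\|b^{-m}\omega\|=\frac{\sqrt n}2b^{-m}$. A diagonal or endpoint at a station therefore lies well inside the core. There $W$ is constant and the lane is a single straight segment.
- At the foot, the lane is again straight, and the first coordinate decreases along $D_i$ from a value below $-30s$ (see Step 3). At the top, $W=1$ on the required half-ball.
- The gradient bound follows from (6) and Lemma A.1(ii), since $b^{-m_i(\beta-1)}=100^{r-1}s^{r-1}$. Near the top it follows from the flatness of $\psi$ at $1/10$.

Choose $u_+$ orthogonal to $\omega$ and to the last edge, and use the same vector as $u_-$ in the next stage. In the first stage take $u_-\perp\omega,e_1$. Let $\varphi_i$ be the function given by the lemma.

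If stage $i$ ends at a station, let $m_{i+1}$ be the next element of $\mathcal M$. By (7) and Lemma A.2, the top is reached after finitely many stages. The stage that reaches it always starts at a station.

**Step 3: descending.** Suppose $P_i$ ends at the top, where $\nabla W=0$. Take one relaxed step for $W$ with

$$u^k=-(\cos\vartheta)e_1-(\sin\vartheta)u_+,\qquad 0<\vartheta<\pi/2.$$

The first coordinate becomes $\xi=\frac1{10}-t_k\psi'(\frac1{10}-\rho_k\cos\vartheta)$. As $\vartheta$ varies, this takes all values in an interval $(\frac1{10}-\epsilon,\frac1{10})$. Choose $\xi>1/20$ so that none of the numbers $\xi+\rho_j$ is the first coordinate of an iterate on $P_i$. This excludes only countably many values.

Continue with $u^k=e_1$ as long as the first coordinate $\xi_k$ is nonnegative. These are relaxed steps for $W$, and

$$\xi_{k+1}=\xi_k-t_k\psi'(\xi_k+\rho_k)\ge\tfrac12(\xi_k-\rho_k).\tag{8}$$

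The iterate stands still while $\xi+\rho_k\ge1/10$, and moves at every step afterwards.

It reaches $\xi_k<0$ in finitely many steps. Otherwise, for large $k$, the number $\xi_k+\rho_k$ would stay in an interval $(0,\bar\xi]$ with $\bar\xi<1/10$. Each decrement would then be at least a fixed multiple of $t_k\rho_k^{r-1}$, and these have infinite sum.

By (8), the descent contains an iterate with

$$\xi_k\in[1/50,\,1/20],\tag{9}$$

and it ends at some $\xi_K\in[-s_{m_i},0)$. Choose $m_{i+1}\in\mathcal M$ so large that $I_{m_{i+1}}$ begins no earlier than $K$ and $30s_{m_{i+1}}<|\xi_K|$.

**Step 4: waiting.** Let $a$ be the point reached after stage $i$ and its descent, if it has one. Let $\tau$ be the direction of travel there. For $i=0$ take $a=x^1$ and $\tau=-e_1$. Write $s'=s_{m_{i+1}}$.

Finitely many indices remain before $I_{m_{i+1}}$, and their radii exceed $s'$. If there are none, put $\pi_i=0$ and $a'=a$. Otherwise let $\bar\rho$ be the largest of these radii, so that $\bar\rho\le\kappa s_{m_i}$ when $i\ge1$. The function $W$ is constant near $a+[0,\bar\rho+s']\tau$. Define

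$$\pi_i(x)=-\epsilon\,\chi(x)\langle x-a,\tau\rangle,$$

where $\chi$ is smooth, equals $1$ near $a+[s',\bar\rho+s']\tau$, and is supported within $\kappa s'/10$ of this segment.

With $u^k=\tau$, the relaxed steps for $W+\pi_i$ are $x^{k+1}=x^k+\epsilon t_k\tau$. Choose $\epsilon>0$ so small that $\|\pi_i\|_r\le2^{-i}$ and the total displacement is at most $s'/2$. Stage $i+1$ starts at the point $a'$ reached in this way.

**Step 5: the modifications do not interfere.** Put $F=W+\sum\varphi_i+\sum\pi_i$. We show that all the steps above are relaxed steps for $F$.

Let $U_i$ be the $2s_{m_i}$-neighborhood of $P_i$ together with its descent. It contains the supports of $\varphi_i$ and $\pi_i$, and all iterates and query points of Steps 2–4 for that stage. On a diagonal, $\delta(c+\theta\omega)=\theta\sqrt{n-1}/2$. Together with (6), this gives

$$\tfrac13b^{-m_i}\le\delta\le\sqrt n\,b^{-m_{i-1}}\quad\text{on }U_i.$$

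Outside the $2s_{m_i}$-neighborhood of $D_i$, the upper bound improves to $\sqrt n\,b^{-m_i}$. The lower bound also holds for the initial wait, with $i=0$. Hence $U_i$ meets a later $U_j$ only if $j=i+1$, and only within $2s'$ of $D_{i+1}$.

It remains to examine this junction. Keep the notation of Step 4, put $s=s_{m_i}$, and let $u$ be the common normal chosen in Step 2. The hyperplane $\langle x-a,u\rangle=0$ contains both $D_{i+1}$ and the line $\mathcal L=a+\mathbb R\tau$. Near the junction, $\mathcal L$ contains the earlier iterates and the query points of the descent and the wait.

- *The support and query points of $\varphi_{i+1}$ near $D_{i+1}$ are at least $\kappa s'/4$ from $\mathcal L$.* Within $8s'$ of $a'$ this is Lemma A.3(ii). Farther out, their distance from $\mathcal L$ is at least $6s'\sin(\pi/4)-2s'$. They therefore avoid the points on $\mathcal L$ and the support of $\pi_i$.
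- *The support of $\pi_i$ contains no iterate.* It lies within $\kappa s'/10$ of a part of $\mathcal L$ at least $s'/2$ ahead of $a'$. So it avoids the earlier iterates and $D_{i+1}$.
- *The support and query points of $\varphi_i$ avoid $\operatorname{supp}\pi_i$ and the $2s'$-neighborhood of $D_{i+1}$.* At the foot, $P_i$ is far away. At a station, the latter two sets lie in the slab $|\langle x-a,u\rangle|\le2s'$, and $2s'\le2\kappa^2s<\kappa s/4$. Lemma A.3(ii) gives the claim within $8s$ of $a$, a ball that contains $\operatorname{supp}\pi_i$. Outside this ball, the neighborhood of $D_{i+1}$ is more than $2s$ from $P_i$.

At the top, Lemma A.3(ii) also shows that $\varphi_i$ vanishes near every point used in Step 3. Thus all steps are relaxed steps for $F$.

Each point belongs to at most two of the sets $U_i$. The partial sums defining $F$ therefore have uniformly bounded norms, and the Arzelà–Ascoli theorem gives $\|F\|_r\le C$.

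**Step 6: removing zero gradients.** Suppose $\nabla F(x^k)=0$. Then $x^k$ differs from every other iterate, because the trajectory repeats a point only while standing still in Step 3, where its gradient is nonzero.

It also differs from every query point $y^j$. If step $j$ moves, then $\nabla F(y^j)\ne0$. If it does not move, the choice of $\xi$ in Step 3 applies.

Finally, $\delta(x^k)>0$, while $\delta(x^j)\to0$ and $\delta(y^j)\to0$. So some ball about $x^k$ contains no other iterate and no query point. Let $\chi_k$ be a smooth cutoff supported in that ball and equal to $1$ near $x^k$. Set

$$f(x)=F(x)+\sum_{k:\,\nabla F(x^k)=0}\epsilon_k\chi_k(x)\langle x-x^k,u^k\rangle,$$

with $\epsilon_k>0$ so small that the $k$th term has norm at most $2^{-k}$.

For every $k$, the gradient $\nabla f(x^k)$ is now a positive multiple of $u^k$, and $\nabla f(y^k)=\nabla F(y^k)$. Hence $\{x^k\}$ is the SAM sequence of $f$. It is bounded and makes infinitely many descents, each from $f=1$ to $f=0$. By (9), a subsequence has gradients bounded away from zero, and any accumulation point of that subsequence is nonstationary. ∎

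### A.4 Proofs of Proposition 4.2 and Theorem 4.1

**A common construction.** Let $J_m$, $m\ge3$, be successive disjoint finite intervals of indices, possibly empty or separated by gaps. Put $\Lambda_m=\nu_m\sum_{k\in J_m}t_k$, and suppose $\sum\Lambda_m\nu_m=\infty$. We construct an unsettled IGD sequence $\{w^k\}$ for $W$ with

$$\|e^k\|\le C\nu_m\ \text{ on }J_m,\qquad e^k=0\ \text{ outside }\textstyle\bigcup_m J_m.\tag{10}$$

Start on the foot, and move only during the intervals with $\Lambda_m\ge C_0$. At all other times the sequence rests on the foot, at the top, or at the center of a station. At these points $\nabla W=0$.

If such an interval begins away from the top, follow $\Gamma_m$ at constant speed to the destination of Lemma A.2. The speed is at most $\nu_m$, and $\|\nabla W\|\le C\nu_m$ on the way. This gives (10).

If it begins at the top, take $e^k=\nu_me_1$ until the first coordinate is nonpositive, and then rest. This happens within $J_m$ because $\Lambda_m\ge1$. During the descent $\xi_{k+1}\ge\xi_k/2-\nu_m$, so (9) holds at some iterate.

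The divergence of $\sum\Lambda_m\nu_m$ gives infinitely many descents. The sequence is therefore unsettled.

*Proof of Proposition 4.2.* With $C$ as in (10), take $J_m=\{k:C\nu_m\le\varepsilon_k<C\nu_{m-1}\}$. Then $\sum t_k\varepsilon_k^2=\infty$ implies $\sum\Lambda_m\nu_m=\infty$, and the common construction applies. ∎

*Proof of Theorem 4.1.* Construct $W$ in dimension $n_0=\lfloor r\rfloor+1$. Use coordinates $w,z,z'\in\mathbb R^{n_0}$, which leaves at least one spare coordinate. Set

$$f=W(w)+\frac12\sum_{j=1}^{n_0}\Big[(3+w_j)z_j^2+(3-w_j)(z'_j)^2\Big].$$

Cut off the sum smoothly outside a neighborhood of the box $|w_j|\le2$, $|z_j|,|z_j'|\le1$. Then $\|f\|_r\le C$. A query at $(w,\zeta,\zeta')$ in this box produces the updates

$$w_j^+=w_j-t\Big(\partial_jW(w)+\tfrac12\big(\zeta_j^2-(\zeta_j')^2\big)\Big),$$

$$z_j^+=z_j-t(3+w_j)\zeta_j,\qquad (z_j')^+=z_j'-t(3-w_j)\zeta_j'.$$

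For a constant $Q$ to be chosen, let

$$I_m=\{k:Q\sqrt{\nu_m}\le\rho_k<Q\sqrt{\nu_{m-1}}\},\qquad T_m=\sum_{k\in I_m}t_k.$$

The hypothesis gives $\sum T_m\nu_m^2=\infty$. For large $m$ with $T_m>4$, reserve at the end of $I_m$ two consecutive intervals, each with stepsize sum in $[1,2]$, and let $J_m$ be the rest of $I_m$. For other $m$, let $J_m$ be empty. The common construction applies and gives $w^k$ and $e^k$, with $|w_j^k|\le2$.

We realize these errors by queries, keeping $z=z'=0$ at the beginning of each $I_m$. On $J_m$, take

$$|\zeta_j|=\sqrt{2\max\{e_j^k,0\}},\qquad|\zeta_j'|=\sqrt{2\max\{-e_j^k,0\}},$$

with the signs of $z_j$ and $z_j'$, respectively (either sign at zero). This produces the error $e^k$. Since $|z_j^+|\le\max\{|z_j|,5|\zeta_j|\}$, and likewise for $z'_j$, all of $z,z',\zeta,\zeta'$ are bounded by $C\sqrt{\nu_m}$.

On the first reserved interval take $(\zeta_j,\zeta_j')=(a_j,a_j)$, and on the second take $(c_j,-c_j)$. Neither choice affects $w$. The coordinates $z_j,z_j'$ return to zero exactly when

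$$A_1a_j+A_2c_j=z_j,\qquad B_1a_j-B_2c_j=z_j'.$$

Here $z_j,z_j'$ are the values at the end of $J_m$, and $A_i,B_i\in[1,10]$ are the sums of $t_k(3\pm w_j^k)$ over the two intervals. The determinant has absolute value at least $2$. So there is a solution, and $z,z',\zeta,\zeta'$ remain bounded by $C\sqrt{\nu_m}$. At all other indices take $\zeta=\zeta'=0$.

For large $m$, all these points lie in the box. The constant $C$ does not depend on $Q$, so for large $Q$ we have $\|(\zeta,\zeta')-(z,z')\|\le\rho_k$ at every step. Displace the query in the spare coordinate to make its distance from the iterate exactly $\rho_k$. The resulting sequence satisfies (2). It is unsettled because $\{w^k\}$ is unsettled for $W$ and $z,z'\to0$. ∎

## B Auxiliary Results for the Convergence Proof

The first lemma is a standard excursion argument; compare Bertsekas and Tsitsiklis (2000).

**Lemma B.1.** *Let $\nabla f$ be $L$-Lipschitz, and let (3) hold with $t_k\le1/L$, $\sum t_k=\infty$ and $\varepsilon_k\to0$. If $\{f(x^k)\}$ has a finite limit, then $\nabla f(x^k)\to0$.*

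*Proof.* Write $g_k=\|\nabla f(x^k)\|$ and fix $\gamma>0$. Suppose $g_K\ge2\gamma$, where $K$ is so large that $\varepsilon_k\le\gamma/2$ for $k\ge K$. While $g_k\ge\gamma$, inequality (4) and the Lipschitz condition give

$$f(x^k)-f(x^{k+1})\ge\tfrac38\gamma t_kg_k,\qquad|g_{k+1}-g_k|\le\tfrac32Lt_kg_k.$$

Since $\sum t_k=\infty$, there is a first $K'>K$ with $g_{K'}<\gamma$. Summing both inequalities gives $f(x^K)-f(x^{K'})\ge\gamma^2/(4L)$. This is impossible for large $K$. ∎

The next result bounds the rate at which perturbed queries can raise the objective.

**Proposition B.2.** *Let $\nabla f$ be $L$-Lipschitz, and let $\nabla^2f$ be $\alpha$-Hölder with constant $M$, where $0<\alpha\le1$. Suppose that for $K\le k<K'$,*

$$x^{k+1}=x^k-t_k\nabla f(x^k+v^k),\qquad\|v^k\|\le\rho,\qquad0<t_k\le1/L,$$

*with $\rho>0$. Put $A=\sqrt n\,\rho$. Then*

$$f(x^{K'})\le f(x^K)+300LA^2+48\cdot400^{2\alpha}M^2A^{2+2\alpha}\sum_{k=K}^{K'-1}t_k.$$

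*Proof.* We construct a nearby sequence with the same endpoints and smaller gradient errors.

**Blocks.** Put $D=40A$ and $k_0=K$. Let $k_{i+1}$ be the first index in $(k_i,K']$ with $\|x^k-x^{k_i}\|>D$, or $K'$ if there is none. Let $T_i$ be the stepsize sum of the block $[k_i,k_{i+1})$, and let $H_i=\nabla^2f(x^{k_i})$. For every block but the last,

$$\|H_{i+1}-H_i\|\le M(10D)^\alpha+4/T_i.\tag{11}$$

This is clear if $\|x^{k_{i+1}}-x^{k_i}\|\le10D$. Otherwise the last step of the block is longer than $9D$, so the gradient it uses has norm at least $9LD$. The other gradients used in the block differ from it by at most $3LD$, and so have component at least $6LD$ along it. Their total displacement is at most $D$. Hence $T_i\le\frac1{6L}+\frac1L\le\frac2L$, and $\|H_{i+1}-H_i\|\le2L\le4/T_i$.

**Linear corrections.** For each $i$, the recursion

$$w_i^{k+1}=w_i^k-t_kH_i(w_i^k+v^k),\qquad K\le k<K',$$

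has a solution with $\|w_i^k\|\le A$; here the subscript labels the block. To see this, work in an eigenbasis of $H_i$. For a nonnegative eigenvalue, solve forward from zero at $K$. For a negative one, solve backward from zero at $K'$. Each new value is a convex combination of the preceding value and a coordinate of $-v^k$. Every coordinate is therefore bounded by $\rho$.

**Interpolation.** On block $i$, set $w^k=(1-\mu_k)w_i^k+\mu_kw_{i+1}^k$, where $\mu_k=T_i^{-1}\sum_{k_i\le j<k}t_j$. On the last block, set $w^k=w_i^k$. The residual of the sequence $x^k-w^k$ is

$$R^k=\nabla f(x^k-w^k)-\nabla f(x^k+v^k)-\frac{w^{k+1}-w^k}{t_k}.$$

On every block but the last, it equals

$$\big[\nabla f(x^k-w^k)-\nabla f(x^k+v^k)+H_i(w^k+v^k)\big]+\mu_k(H_{i+1}-H_i)(w_{i+1}^k+v^k)-\frac{w_{i+1}^{k+1}-w_i^{k+1}}{T_i}.$$

The bracket has norm at most $2AM(2D)^\alpha$. By (11),

$$\|R^k\|\le4AM(10D)^\alpha+10A/T_i.\tag{12}$$

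On the last block only the bracket occurs, and (12) holds without its second term.

**Endpoints.** Define

$$\theta_k=\min\Big\{1,\ L\sum_{K\le j<k}t_j,\ L\sum_{k\le j<K'}t_j\Big\},\qquad z^k=x^k-\theta_kw^k.$$

Then $z^K=x^K$, $z^{K'}=x^{K'}$ and $\|z^k-x^k\|\le A$. With $g^k=(z^k-z^{k+1})/t_k$, we have

$$\begin{aligned}\nabla f(z^k)-g^k={}&\theta_kR^k+\big[\nabla f(z^k)-\nabla f(x^k+v^k)\big]\\&+\theta_k\big[\nabla f(x^k+v^k)-\nabla f(x^k-w^k)\big]-\frac{\theta_{k+1}-\theta_k}{t_k}w^{k+1}.\end{aligned}$$

This equals $R^k$ when $\theta_k=\theta_{k+1}=1$. The remaining steps have stepsize sum at most $4/L$, and on them its norm is at most $\|R^k\|+5LA$.

**Summation.** Write $\sum'$ for a sum over all blocks but the last. The preceding bounds give

$$\sum_kt_k\|\nabla f(z^k)-g^k\|^2\le48A^2M^2(10D)^{2\alpha}\sum_kt_k+300A^2{\sum_i}'\frac1{T_i}+300LA^2.$$

Across each block in $\sum'$, the sequence $z^k$ moves by at least $D-2A=38A$. By the Cauchy–Schwarz inequality,

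$$\frac14\sum_kt_k\|g^k\|^2\ge361A^2{\sum_i}'\frac1{T_i}.$$

Summing (5) along $\{z^k\}$ absorbs the terms in $1/T_i$ and proves the claim. ∎

## C Proof of Theorem 3.2

By Lemma B.1, it suffices to show that $\{f(x^k)\}$ converges.

**(i)** We claim that for all $K<K'$,

$$f(x^{K'})\le f(x^K)+C\rho_K^2+C\sum_{k\ge K}t_k\rho_k^{p(r)},\tag{13}$$

where $C$ now depends on $f$, $n$ and $r$. For $r=2$, this follows from (4) with $\|e^k\|\le L\rho_k$.

For $r>2$, the Hessian is Hölder with exponent $\min\{r-2,1\}$. Split $[K,K')$ into the intervals on which $2^{-j-1}\rho_K<\rho_k\le2^{-j}\rho_K$. Apply Proposition B.2 on each with $\rho=2^{-j}\rho_K$, and add. This proves (13).

Letting $K'\to\infty$ and then $K\to\infty$ in (13) shows that $\limsup f(x^k)$ is finite and at most $\liminf f(x^k)$. Since the values are bounded below, they converge.

**(ii)** Suppose $\liminf f(x^k)<\limsup f(x^k)$. As $n\le r$, Sard's theorem provides a regular value $c$ strictly between them. Since the sequence is bounded, there is $\gamma>0$ such that $\|\nabla f(x^k)\|\ge\gamma$ whenever $|f(x^k)-c|\le\gamma$.

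For large $k$, inequality (4) shows that a step raises $f$ by less than $\gamma$, and does not raise it at all when $|f(x^k)-c|\le\gamma$. Hence $f(x^k)\le c$ implies $f(x^{k+1})\le c$ for large $k$, a contradiction. ∎

The proofs of (ii) and of the case $r=2$ of (i) use only (3) and (4). They therefore also give the sufficiency statements for IGD in Table 1.
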